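# A SPECTRAL CRITERION FOR THE APPROXIMATION OF POSITIVE OPERATORS BY MAPPINGS SUBORDINATE TO A GALERKIN CONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $A$ be a bounded linear operator preserving a closed, pointed, generating convex cone in a separable real Banach space. We show that $A$ can be approximated by continuous (not necessarily linear) mappings subordinate to a suitably chosen Galerkin approximation of the cone if and only if every spectral value of $A$ whose modulus exceeds the largest real spectral value is an approximate eigenvalue.

**KEY WORDS AND PHRASES.** Galerkin Cone, Subordinate Mapping, Positive Operator, Quasitriangularity.

**2020 AMS SUBJECT CLASSIFICATION CODES.** 47B65, 47A66, 49J40.

## 1. INTRODUCTION.

The Galerkin method for complementarity problems replaces a cone $K$ by an increasing sequence of locally compact subcones $K_n$ with dense union [7]. Isac and Goeleven [9] applied it to the Implicit Complementarity Problem, which asks for $x$ such that $S(x)\in K$, $T(x)\in K^*$ and $\langle S(x),T(x)\rangle=0$. To pose this problem on each $K_n$, they assumed that $S(K_n)\subseteq K_n$ for large $n$, and they called such a mapping *subordinate*.

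Examples of subordinate mappings are given in [8]. Kryszewski and Przeradzki [11] studied the approximation by a similar class of mappings, for a filtration given in advance. We ask which mappings are limits of subordinate ones *when the subcones may be chosen to suit the mapping*. To our knowledge, this question has not been considered even for linear operators.

The closest earlier work concerns finite dimensional subspaces of a complex Hilbert space. There the corresponding operators are the quasitriangular operators of Halmos [5]. By the theorems of Douglas and Pearcy [4] and of Apostol, Foiaş and Voiculescu [1], $A$ is quasitriangular exactly when no $A-z$ is semi-Fredholm of negative index. For instance, the unilateral shift is not quasitriangular.

In this paper we answer the question for all bounded linear operators preserving a closed, pointed, generating cone in a separable real Banach space. The approximating mappings are allowed to be nonlinear. A negative index is again the only obstruction, but *it counts only outside the disc whose radius is the largest real spectral value*. In particular, the answer is the same for all such cones preserved by the operator, and on a normal cone there is no obstruction. The proof does not use the Hilbert space theorem, and it needs neither reflexivity nor an approximation property.

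## 2. DEFINITION OF PROBLEM AND PRELIMINARIES.

Throughout, $E\neq\{0\}$ is a separable real Banach space and $K\subset E$ is a closed convex cone which is pointed, $K\cap(-K)=\{0\}$, and generating, $K-K=E$. We write $x\le y$ if $y-x\in K$. By the Hahn–Banach theorem, the dual cone $K^*$ separates the points of $E$. By the Krein–Šmulian theorem [3, §19], there is $c\ge1$ such that every $e\in E$ can be written as

$$e=e'-e'',\qquad e',e''\in K,\qquad \|e'\|+\|e''\|\le c\|e\|. \tag{1}$$

We put $\hat e=e'+e''$, so that $\pm e\le\hat e$ and $\|\hat e\|\le c\|e\|$.

A convex cone is locally compact if its intersection with the closed unit ball is compact, and polyhedral if it is finitely generated. A **Galerkin approximation** of $K$ is an increasing sequence $(K_n)_{n\ge1}$ of locally compact convex subcones whose union is dense in $K$. A mapping $S:K\to K$ is **subordinate** to it if $S(K_n)\subseteq K_n$ for all large $n$.

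The letter $A$ always denotes a positive operator, that is, a bounded linear operator with $A(K)\subseteq K$. We call $A$ **approximately subordinate** if for every $\varepsilon>0$ there is a continuous mapping $S:K\to K$, subordinate to some Galerkin approximation, such that

$$\|S(x)-Ax\|\le\varepsilon\|x\|\qquad\text{for all }x\in K.$$

**REMARK.** Exact subordination can fail even for compact operators. Suppose the Volterra operator on $L^2(0,1)$ preserved a nonzero locally compact cone of nonnegative functions. Schauder's theorem on a compact base of this cone would then give it an eigenvector, and it has none.

For a bounded operator $B$ and a convex cone $C$ we put

$$d(B,C)=\sup\{\operatorname{dist}(Bx,C)\mid x\in C,\ \|x\|\le1\}.$$

The first proposition is a version for cones of the approximation result of [11]. It is proved by Michael's method [13].

**PROPOSITION 1.** Let $(K_n)$ be a Galerkin approximation, $\Sigma\subseteq K$ and $S:\Sigma\to K$ a continuous mapping. Suppose that $\operatorname{dist}(S(x),K_n)<\varepsilon$ for all $n$ and all $x\in\Sigma\cap K_n$. Then there is a continuous $S_\varepsilon:\Sigma\to K$ such that $\|S_\varepsilon(x)-S(x)\|<\varepsilon$ on $\Sigma$ and $S_\varepsilon(\Sigma\cap K_n)\subseteq K_n$ for all $n$.

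**PROOF.** Put $K_0=\emptyset$ and let $a\in\Sigma$. If $a\in\bigcup K_n$, let $n(a)$ be the first index with $a\in K_{n(a)}$. Otherwise, let $n(a)$ be any index with $\operatorname{dist}(S(a),K_{n(a)})<\varepsilon$. Choose $y_a\in K_{n(a)}$ with $\|y_a-S(a)\|<\varepsilon$. The sets

$$O_a=\{x\in\Sigma\setminus K_{n(a)-1}\mid \|y_a-S(x)\|<\varepsilon\}$$

form an open cover of $\Sigma$. Take a locally finite partition of unity $(\chi_a)$ for this cover and put $S_\varepsilon=\sum\chi_ay_a$. If $x\in K_n\cap O_a$, then $n\ge n(a)$, hence $y_a\in K_n$. Both conclusions follow by convexity. ∎

**PROPOSITION 2.** The following are equivalent:

1°) $A$ is approximately subordinate,

2°) for every finite $F\subset K$ and every $\varepsilon>0$ there is a locally compact convex cone $C\subseteq K$ with $d(A,C)\le\varepsilon$ and $\operatorname{dist}(f,C)\le\varepsilon$ for all $f\in F$,

3°) there is a Galerkin approximation by polyhedral cones such that $d(A,K_n)\to0$.

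**PROOF.** If 1°) holds, we obtain 2°) by taking $C=K_n$ with $n$ large.

Suppose 2°). Fix a finite set $F\subset K\setminus\{0\}$ and $\psi\in K^*$ with $\psi\ge1$ on $F$. For $0<\varepsilon<1$, take $C$ as in 2°). Let $C'$ be the convex cone generated by $F$ and by a finite $\varepsilon$-net in the unit sphere of $C$. Then $\operatorname{dist}(y,C')\le\varepsilon\|y\|$ for $y\in C$.

Every $x\in C'$ has the form $y+\sum t_ff$ with $y\in C$, $t_f\ge0$ and $\sum t_f\le\psi(x)$. Hence $\operatorname{dist}(x,C)\le\varepsilon\|\psi\|\|x\|$. Passing from $C'$ to $C$, applying $A$ and returning to $C'$, we get $d(A,C')\le M\varepsilon$, where $M$ depends only on $\|A\|$ and $\|\psi\|$.

So every finite subset of $K$ lies in a polyhedral subcone $C'$ with $d(A,C')$ arbitrarily small. We obtain 3°) by induction, requiring $K_{n+1}$ to contain the generators of $K_n$ and the $n$-th term of a dense sequence in $K$.

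Suppose 3°). Discard the first cones, so that $d(A,K_n)<\varepsilon$ for all $n$. Apply Proposition 1 to $A$ on the unit sphere of $K$, and extend the resulting mapping by positive homogeneity. This gives 1°). ∎

We shall use the following classical results.

**THEOREM 1.**

1°) If a bounded operator on a Banach space is bounded below on no closed subspace of finite codimension, then for every $\beta>0$ it has norm at most $\beta$ on some infinite dimensional subspace.

2°) (Dvoretzky) For every $N$ there is a linear mapping $U$ from the Euclidean space $\mathbb C^N$ into any given infinite dimensional complex normed space such that $\frac12\|a\|\le\|Ua\|\le\|a\|$.

3°) (Hörmander) Let $\Omega\subset\mathbb C$ be open and $n>0$. For every $h\in L^2(\Omega,e^{-n|w|^2})$, the equation $\partial u/\partial\bar w=h$ has a solution in the same space with $\|u\|\le n^{-1/2}\|h\|$.

4°) If $z$ is a boundary point of the spectrum of a bounded operator $B$ and $B-z$ is semi-Fredholm, then $z$ is a pole of the resolvent of $B$.

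5°) (Borsuk) An odd continuous mapping of a finite dimensional normed space into itself, with no zero on a sphere centered at $0$, has odd degree on the corresponding ball.

**PROOF.** See, respectively, [12, Proposition 2.c.4], [14], [6, §4.2], [10, Chapter IV, §5] and [3, §4]. ∎

The spectrum $\sigma(A)$ is computed in the complexification $E_{\mathbb C}$, with the norm $\|\zeta\|=\max_t\|\operatorname{Re}(e^{it}\zeta)\|$. A number $z$ is an **approximate eigenvalue** if $A-z$ is not bounded below on $E_{\mathbb C}$. We write $R(\lambda)=(\lambda-A)^{-1}$.

Let $\mathcal P$ be the norm closure of the polynomials in $A$ with nonnegative coefficients. It is a convex cone of positive operators, stable under products. The next proposition uses standard arguments of the theory of positive operators (compare [2] and the Appendix of [17]).

**PROPOSITION 3.** The operator $A$ has a largest real spectral value $\rho=\rho(A)$, and $\rho\ge0$. Moreover,

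$$\lambda R(\lambda)\pm\lambda^{-k}A^k\in\mathcal P\qquad(\lambda>\rho,\ k\ge0), \tag{2}$$

and $A-z$ is injective for $|z|>\rho$.

**PROOF.** Put $\rho=\sup(\sigma(A)\cap\mathbb R)$, where $\sup\emptyset=-\infty$. For $\lambda>\|A\|$, the Neumann series shows that $R(\lambda)\in\mathcal P$. If $R(\lambda)\in\mathcal P$ and $\mu<\lambda$ is close to $\lambda$, then

$$R(\mu)=\sum_{k\ge0}(\lambda-\mu)^kR(\lambda)^{k+1}\in\mathcal P.$$

Since $\mathcal P$ is closed, $R(\lambda)\in\mathcal P$ for all $\lambda>\rho$. If $\rho<0$, then $-I=AR(0)$ is positive, which is impossible because $K$ is pointed. Now (2) follows from the identity

$$\lambda R(\lambda)=\sum_{j=0}^k\lambda^{-j}A^j+\lambda^{-k}A^{k+1}R(\lambda).$$

Let $A\zeta=z\zeta$ and $\rho<\lambda<|z|$. Choose $u\in K$ dominating $\pm\operatorname{Re}\zeta$ and $\pm\operatorname{Im}\zeta$. For $\psi\in K^*$, extended to $E_{\mathbb C}$, we obtain from (2)

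$$|z|^k|\psi(\zeta)|\le2\psi(A^ku)\le2\lambda^{k+1}\psi(R(\lambda)u).$$

Letting $k\to\infty$, we find $\psi(\zeta)=0$ for every $\psi\in K^*$. Hence $\zeta=0$. ∎

**PROPOSITION 4.** For every finite $F\subset K$ and every $\varepsilon>0$ there are $\varphi\in E^*$ and $v\in K$ such that

$$\|\varphi\|=1,\quad \|A^*\varphi-\rho\varphi\|\le\varepsilon,\quad \varphi\ge0\text{ on }F,\quad \varphi(v)=1,\quad \|v\|\le2c.$$

**PROOF.** By (1), for every $\varphi$ of norm one there is $v\in K$ with $|\varphi(v)|=1$ and $\|v\|\le2c$. We distinguish two cases.

I) $A^*-\rho$ is not bounded below on the annihilator $F^\perp$. We choose a unit vector $\varphi\in F^\perp$ with $\|A^*\varphi-\rho\varphi\|\le\varepsilon$, and change its sign if necessary.

II) $A^*-\rho$ is bounded below on $F^\perp$. Then $A-\rho$ is semi-Fredholm. By Theorem 1, 4°), $\rho$ is a pole of the resolvent, say of order $k$. The operator

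$$L=\lim_{\lambda\downarrow\rho}(\lambda-\rho)^kR(\lambda)$$

is nonzero and positive, and $LA=\rho L$. Choose $\psi\in K^*$ with $L^*\psi\ne0$. Then $\varphi=L^*\psi/\|L^*\psi\|$ belongs to $K^*$ and satisfies $A^*\varphi=\rho\varphi$. ∎

The next proposition replaces the orthogonality of approximate eigenvectors, which can be arranged in a Hilbert space. Its proof adapts the Gaussian proof of Dvoretzky's theorem [14], [15].

**PROPOSITION 5.** Let $z_1,\dots,z_m$ be approximate eigenvalues of $A$ with $|z_j|>\rho$. Let $X_1,\dots,X_m$ be finite dimensional complex Hilbert spaces, $Y\subset E$ a finite dimensional subspace and $\beta>0$. There are real-linear mappings $V_j:X_j\to E$ such that, for $y\in Y$ and $\xi_j,\zeta_j\in X_j$:

1°) $\|V_j\xi_j\|\le2\|\xi_j\|$ and $\|AV_j\xi_j-V_j(z_j\xi_j)\|\le4\beta\|\xi_j\|$,

2°) $\max_j\|\xi_j\|\le16\,\|y+\sum V_j\xi_j\|$,

3°) $\|\sum V_j\zeta_j\|\le4\,\|y+\sum V_j\xi_j\|$ whenever $\|\zeta_j\|\le\|\xi_j\|$ for all $j$.

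**PROOF.** The operator $A-z_j$ is injective and not bounded below, so its range is not closed. Therefore it is bounded below on no closed subspace of finite codimension. By Theorem 1, 1°) and 2°), for every $N$ there are linear mappings $U_j:\mathbb C^N\to E_{\mathbb C}$ with

$$\tfrac12\|a\|\le\|U_ja\|\le\|a\|,\qquad \|(A-z_j)U_ja\|\le\beta\|U_ja\|.$$

Let $\Gamma_j:X_j\to\mathbb C^N$ be random matrices whose entries, in orthonormal bases, are independent centered complex Gaussian variables of variance $1/N$. Put

$$V_j=\operatorname{Re}U_j\Gamma_j,\qquad \Phi(y,\xi)=\mathbb E\Big\|y+\sum V_j\xi_j\Big\|.$$

The vector $y+\sum V_j\xi_j$ has the same law as $y+\sum\|\xi_j\|g_j$. Here $g_j=\operatorname{Re}U_j\gamma_j$, and the $\gamma_j\in\mathbb C^N$ are independent Gaussian vectors with entries as above. We have $\frac12\le\mathbb E\|\gamma_j\|\le1$, and the real and imaginary parts of $U_j\gamma_j$ have the same law. Hence $\frac18\le\mathbb E\|g_j\|\le1$.

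The function $(t_0,\dots,t_m)\mapsto\mathbb E\|t_0y+\sum t_jg_j\|$ is convex and even in each variable, so it is nondecreasing in each $|t_j|$. Consequently,

$$\Phi(y,\xi)\ge\max\Big(\|y\|,\tfrac18\max_j\|\xi_j\|\Big),\qquad \Phi(0,\zeta)\le\Phi(y,\xi)\ \text{ if all }\|\zeta_j\|\le\|\xi_j\|. \tag{3}$$

In particular, $\Phi$ is a norm on the real space $Y\times\prod X_j$. Its unit sphere has a $\frac1{10}$-net whose cardinality is bounded independently of $N$.

At a point of this net, $\|y+\sum\|\xi_j\|g_j\|$ has mean $1$ and is an $8\sqrt m$-Lipschitz function of $(\gamma_1,\dots,\gamma_m)$. By the Gaussian Poincaré inequality, its variance is at most $32m/N$. For large $N$, Chebyshev's inequality gives a choice of the $\Gamma_j$ for which $\|y+\sum V_j\xi_j\|$ lies in $[\frac9{10},\frac{11}{10}]$ at all points of the net. On the whole unit sphere this seminorm then lies in $[\frac79,\frac{11}9]$. Thus

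$$\tfrac12\Phi(y,\xi)\le\Big\|y+\sum V_j\xi_j\Big\|\le2\Phi(y,\xi).$$

Together with (3) and $\mathbb E\|g_j\|\le1$, this proves 2°), 3°) and the first part of 1°). For the second part, observe that

$$AV_j\xi_j-V_j(z_j\xi_j)=\operatorname{Re}\big((A-z_j)U_j\Gamma_j\xi_j\big)$$

and that $\|U_j\Gamma_j\xi_j\|\le\|V_j\xi_j\|+\|V_j(i\xi_j)\|\le4\|\xi_j\|$. ∎

We now construct a finite dimensional model of $A$. As in Rota's model [16], we use the functional calculus to intertwine $A$ with a multiplication operator. The part of the model lying over the disc of radius $\rho$ is measured by a separate seminorm.

**PROPOSITION 6.** Suppose that every $z\in\sigma(A)$ with $|z|>\rho$ is an approximate eigenvalue. Let $G\subset E$ be finite and $\theta>0$. There are a finite dimensional real space $X$, a seminorm $|\cdot|$ on $X$, and linear mappings $J:X\to E$ and $B:X\to X$ such that:

1°) $\|AJ\xi-JB\xi\|\le\theta(\|J\xi\|+|\xi|)$ for all $\xi\in X$,

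2°) $|B\xi|\le\rho|\xi|+\theta(\|J\xi\|+|\xi|)$ for all $\xi\in X$,

3°) for every $g\in G$ there is $\xi^g\in X$ with $\|J\xi^g-g\|\le\theta$ and $|\xi^g|\le\theta$.

**PROOF.** Put $\delta=\theta/16$ and

$$\Omega=\{w\in\mathbb C\mid\operatorname{dist}(w,\sigma(A))<\delta\},\qquad \Omega_0=\{w\in\Omega\mid|w|\le\rho+\delta\}.$$

Divide $\Omega\setminus\Omega_0$ into nonempty Borel sets $\Omega_1,\dots,\Omega_m$ of diameter at most $\delta$ (possibly $m=0$). For $j\ge1$ there is $z_j\in\sigma(A)$ such that $|z_j|>\rho$ and $|w-z_j|\le2\delta$ on $\Omega_j$. Put

$$\tau=\frac{\theta}{16(m+1)(16m+1)}$$

and choose $n$ with $n^{-1/2}\le\tau$.

a) *An operator close to a multiplication.* Let $H=L^2(\Omega,e^{-n|w|^2};\mathbb C^G)$. Let $P$ be the orthogonal projection onto the holomorphic functions, and let $M$ be multiplication by $w$. Define

$$D=PM(I-P),\qquad Z=M-D.$$

Since $M$ preserves holomorphic functions, $PZ=PMP=MP$.

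We have $D^*=(I-P)M^*P$. For holomorphic $h$, the function $D^*h=(I-P)(\bar wh)$ is the solution of least norm of $\partial u/\partial\bar w=h$. Theorem 1, 3°) therefore gives $\|D\|\le\tau$. The Cauchy transform $\mathcal Ch$ solves the same equation, so $D^*=(I-P)\mathcal CP$. The operator $\mathcal C$ has a weakly singular kernel on the bounded set $\Omega$, and so is compact. Hence $D$ is compact.

Using the holomorphic functional calculus, define a bounded real-linear mapping $\pi:H\to E$ by

$$\pi\xi=\operatorname{Re}\sum_{g\in G}h_g(A)g,\qquad\text{where }P\xi=(h_g)_{g\in G}.$$

From $PZ=MP$ we get $\pi Z=A\pi$. Let $\xi^g$ be the constant function equal to the basis vector of $\mathbb C^G$ indexed by $g$. Then $\pi\xi^g=g$.

Choose $\eta>0$ such that $(2m+1)\eta\|\xi^g\|\le\theta$ for all $g\in G$. Then choose $\beta\in(0,\tau]$ with $\|\pi\|\beta\le\tau\eta$.

b) *Discretization.* Take a finite Borel partition of $\Omega$ which refines $\Omega_0,\dots,\Omega_m$. Let $X\subset H$ consist of the functions constant on its cells, and let $Q$ be the orthogonal projection onto $X$. As the mesh tends to $0$, we have $\|(I-Q)MQ\|\to0$ and $Q\to I$ strongly. Since $D$ is compact, also $\|(I-Q)D\|\to0$. We fix a partition for which $B=QZ|_X$ satisfies

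$$\|Z\xi-B\xi\|\le\beta\|\xi\|\qquad(\xi\in X).$$

Write $\xi_j=1_{\Omega_j}\xi$ and $X_j=1_{\Omega_j}X$. Both $Q$ and $M$ commute with multiplication by $1_{\Omega_j}$, so

$$(B\xi)_j=QM\xi_j-(QD\xi)_j\qquad(0\le j\le m). \tag{4}$$

Apply Proposition 5 to $X_1,\dots,X_m$, with $Y=\pi(X)$. Regard $X$ as a real space and define

$$J\xi=\pi\xi+\eta\sum_{j=1}^mV_j\xi_j,\qquad |\xi|=\eta\|\xi_0\|.$$

Assertion 3°) follows from the choice of $\eta$.

c) *Estimates.* By Proposition 5, 2°),

$$\eta\|\xi\|\le|\xi|+16m\|J\xi\|\le(16m+1)(\|J\xi\|+|\xi|). \tag{5}$$

From (4) with $j=0$ we get $|B\xi|\le(\rho+\delta)|\xi|+\tau\eta\|\xi\|$. With (5), this proves 2°).

From (4) and $\pi Z=A\pi$ we also get

$$\begin{aligned}AJ\xi-JB\xi={}&\eta\sum_{j\ge1}V_j\big(Q(z_j-M)\xi_j\big)+\pi(Z\xi-B\xi)\\&+\eta\sum_{j\ge1}\big(AV_j\xi_j-V_j(z_j\xi_j)\big)+\eta\sum_{j\ge1}V_j(QD\xi)_j.\end{aligned}$$

We have $\|Q(z_j-M)\xi_j\|\le2\delta\|\xi_j\|$. By Proposition 5, 3°), the first term therefore has norm at most $8\delta\|J\xi\|=\frac\theta2\|J\xi\|$. The other three terms have total norm at most $(1+4m+2m)\tau\eta\|\xi\|$. By (5), this is at most $\frac\theta2(\|J\xi\|+|\xi|)$, and 1°) follows. ∎

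## 3. PRINCIPAL RESULTS.

We can now characterize the approximately subordinate operators.

**THEOREM 2.** Let $E\ne\{0\}$ be a separable real Banach space, $K\subset E$ a closed, pointed, generating convex cone and $A$ a bounded linear operator with $A(K)\subseteq K$. Let $\rho$ be the largest real spectral value of $A$. The following are equivalent:

1°) $A$ is approximately subordinate,

2°) $K$ has a Galerkin approximation by polyhedral cones such that $d(A,K_n)\to0$,

3°) every $z\in\sigma(A)$ with $|z|>\rho$ is an approximate eigenvalue of $A$.

**PROOF.** By Proposition 2, 1°) and 2°) are equivalent.

**I) 2°) implies 3°).** The operators $B$ with $d(B,K_n)\to0$ form a norm closed convex cone containing $I$ and $A$. This cone is stable under products, since

$$d(B_1B_2,C)\le\|B_1\|\,d(B_2,C)+d(B_1,C)\big(\|B_2\|+d(B_2,C)\big).$$

Therefore it contains $\mathcal P$.

Suppose that $z\in\sigma(A)$, $|z|>\rho$ and $A-z$ is bounded below. Then $A-z$ is not surjective. By conjugation, $A-\bar z$ is also bounded below. Fix $\lambda$ with $\rho<\lambda<|z|$.

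a) *An operator which is small in the order.* Consider the Weierstrass factor

$$\mathcal E_p(u)=(1-u)\exp\Big(u+\frac{u^2}2+\dots+\frac{u^p}p\Big).$$

We have $-\mathcal E_p'(u)=u^p\exp(u+\dots+u^p/p)$ and $\mathcal E_p(1)=0$. Hence $1-\mathcal E_p(u)=\sum_{k>p}b_ku^k$, with $b_k\ge0$ and $\sum b_k=1$. It follows that the entire function

$$f(w)=1-\mathcal E_p(w/z)\,\mathcal E_p(w/\bar z)=\sum a_kw^k,$$

whose coefficients are real, satisfies

$$\alpha:=\sum|a_k|\lambda^k\le3(\lambda/|z|)^{p+1}.$$

Put $L=f(A)$ and $U=\alpha\lambda R(\lambda)$, and take $p$ so large that $\|U\|\le\frac12$. By (2),

$$U\pm L=\sum_k|a_k|\lambda^k\big(\lambda R(\lambda)\pm\operatorname{sgn}(a_k)\lambda^{-k}A^k\big)\in\mathcal P.$$

So there are numbers $\delta_n\to0$ with $d(U\pm L,K_n)<\delta_n$.

The operator $I-L$ is the product of $(A-z)(A-\bar z)$ and an invertible operator commuting with $A$. It is therefore not surjective on $E_{\mathbb C}$, hence not surjective on $E$, and there is $a>0$ such that

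$$\|y-Ly\|\ge a\|y\|\qquad(y\in E). \tag{6}$$

b) *An odd mapping.* On the finite dimensional space $E_n=K_n-K_n$ define a seminorm and a norm by

$$|y|=\min\{\|u\|\mid u+y\in K_n,\ u-y\in K_n\},\qquad N(y)=\|y\|+|y|.$$

Let $N(y)=1$, and let $u$ attain the minimum. The vectors $x_\pm=\frac12(u\pm y)$ belong to $K_n$ and have norm at most $\frac12$. Since

$$Uu\pm Ly=(U\pm L)x_++(U\mp L)x_-,$$

there are $k_\pm\in K_n$ with $\|k_\pm-(Uu\pm Ly)\|<\delta_n$. Put $y'=\frac12(k_+-k_-)$. Then $|y'|\le\|\frac12(k_++k_-)\|$, and we obtain

$$\|y'-Ly\|<\delta_n,\qquad |y'|<\tfrac12|y|+\delta_n. \tag{7}$$

Conditions (7) are open in $y$, convex in $y'$, and unchanged when $(y,y')$ is replaced by $(-y,-y')$. A partition of unity gives a continuous choice of $y'$ on the sphere $\{N=1\}$. Take its odd part and extend it by positive homogeneity. We obtain an odd continuous mapping $\Lambda:E_n\to E_n$ with

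$$\|\Lambda(y)-Ly\|\le\delta_nN(y),\qquad |\Lambda(y)|\le\tfrac12|y|+\delta_nN(y). \tag{8}$$

c) *The contradiction.* Let $g\in\bigcup K_n$ with $\|g\|=1$, and put $b=2+1/a$. Take $n$ so large that $g\in K_n$ and $b\delta_n\le\frac12$. The choice $u=g$ shows that $|g|\le1$.

If $y-\Lambda(y)=tg$ with $0\le t\le1$, then (6) and (8) give

$$a\|y\|\le\delta_nN(y)+1,\qquad \tfrac12|y|\le\delta_nN(y)+1.$$

Hence $N(y)\le b(\delta_nN(y)+1)$, and so $N(y)\le2b$. By Borsuk's theorem and the homotopy invariance of the degree on $\{N<2b+1\}$, the equation $y-\Lambda(y)=g$ has a solution. By (8), this solution satisfies

$$\|(I-L)y-g\|\le2b\delta_n.$$

The range of $I-L$ is closed by (6), so letting $n\to\infty$ shows that it contains $g$. Such vectors $g$ span a dense subspace of $E$. Thus $I-L$ is surjective, which contradicts a).

**II) 3°) implies 1°).** We verify condition 2°) of Proposition 2. Fix a finite set $F\subset K$ and $0<\varepsilon<1$. Take $\varphi$ and $v$ from Proposition 4, and put

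$$\lambda=\rho+\varepsilon,\qquad c_1=2c\lambda\|R(\lambda)\|,\qquad \kappa=\frac{4c_1(\lambda+\|A\|)}{\varepsilon},\qquad \theta=\frac{\varepsilon}{24(1+\kappa)}.$$

Note that $\kappa\ge c_1$. Apply Proposition 6 with this $\theta$ and with $G=F\cup\{v\}$.

a) *Domination of the errors.* Let $Y$ be the finite dimensional space spanned by $J(X)$, $AJ(X)$ and $G$. Choose finitely many $e_i\in Y$, of norm at most $2$, whose convex hull contains the unit ball of $Y$. Put $p_i=\lambda R(\lambda)\hat e_i$. By (2) with $k=0$, we have $p_i\ge\hat e_i\ge e_i$. Also $\lambda p_i-Ap_i=\lambda\hat e_i\in K$.

The convex hull $W$ of $0$ and the $p_i$ therefore has the following properties:

$$Ap\le\lambda p\ \text{ and }\ \|p\|\le c_1\quad\text{for all }p\in W, \tag{9}$$

$$\text{if }e\in Y\text{ and }\|e\|\le t,\text{ then }e\le q\text{ for some }q\in tW. \tag{10}$$

Let $C_0$ be the set of all $x\in K$ which can be written as

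$$x=J\xi+p,\qquad \xi\in X,\quad s\ge0,\quad p\in sW,\quad |\xi|+\kappa s\le\varphi(x). \tag{11}$$

It is a convex cone contained in a finite dimensional space. Its closure $C$ is thus a locally compact subcone of $K$.

b) *The cone $C$ is almost invariant.* Let $x\in C_0$ with $\|x\|=1$, written as in (11). Since $\varphi(x)\le1$, we have $|\xi|\le1$ and $\|p\|\le c_1/\kappa\le1$. Hence $\|J\xi\|\le2$. Put

$$\xi'=B\xi+3\varepsilon\xi^v,\qquad e=AJ\xi+3\varepsilon v-J\xi'.$$

Then $e\in Y$, and $\|e\|\le6\theta$ by Proposition 6. By (10), there is $q\in6\theta W$ with $q\ge e$. Define

$$x'=J\xi'+(\lambda p+q),\qquad s'=\lambda s+6\theta,$$

so that $\lambda p+q\in s'W$. We have

$$x'-Ax-3\varepsilon v=(q-e)+(\lambda p-Ap).$$

By (9), the right side belongs to $K$, and so $x'\in K$. The norm of the right side is at most

$$6\theta(c_1+1)+(\lambda+\|A\|)\frac{c_1}{\kappa}\le\frac\varepsilon2.$$

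Since $\varphi(Ax)\ge\rho\varphi(x)-\varepsilon$ and $\varphi(v)=1$, it follows that

$$\varphi(x')\ge\rho\varphi(x)+\tfrac32\varepsilon.$$

On the other hand, Proposition 6 and (11) give

$$|\xi'|+\kappa s'\le\rho|\xi|+6\theta+\kappa\lambda s+6\kappa\theta\le\lambda\varphi(x)+\tfrac14\varepsilon\le\rho\varphi(x)+\tfrac54\varepsilon.$$

Therefore $x'\in C_0$. Moreover $\|x'-Ax\|\le3\varepsilon\|v\|+\varepsilon/2\le7c\varepsilon$. By homogeneity and continuity, $d(A,C)\le7c\varepsilon$.

c) *The cone $C$ almost contains $F$.* For $f\in F$, put $\xi=\xi^f+\varepsilon\xi^v$ and $e=f+\varepsilon v-J\xi$. Then $|\xi|\le2\theta$, $e\in Y$ and $\|e\|\le2\theta$. Choose $q\in2\theta W$ with $q\ge e$. The vector

$$x=J\xi+q=f+\varepsilon v+(q-e)$$

belongs to $K$, and $\|q-e\|\le2\theta(c_1+1)\le\varepsilon/2$. As $\varphi(f)\ge0$, we obtain

$$\varphi(x)\ge\varepsilon/2\ge|\xi|+2\theta\kappa.$$

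Thus $x\in C_0$, and $\|x-f\|\le7c\varepsilon$.

The constant $c$ depends only on $K$, and $\varepsilon$ is arbitrary. So condition 2°) of Proposition 2 holds. ∎

**REMARK.** By Proposition 3, $A-z$ is injective for $|z|>\rho$. Condition 3°) therefore says exactly that no $A-z$ with $|z|>\rho$ is semi-Fredholm of negative index. It makes no reference to the cone.

We give two consequences. Recall that $K$ is **normal** if there is $\nu$ such that $0\le x\le y$ implies $\|x\|\le\nu\|y\|$.

**COROLLARY 1.** If the cone in Theorem 2 is also normal, then every positive operator is approximately subordinate. This applies to the positive cone of every separable Banach lattice.

**PROOF.** By (1) and (2), $\|A^k\|\le c\nu\lambda^{k+1}\|R(\lambda)\|$ for every $\lambda>\rho$. We recover the classical fact that the spectral radius equals $\rho$, and condition 3°) is vacuous. ∎

In particular, the unilateral shift is approximately subordinate on the positive cone of $\ell^2$, although it is not quasitriangular.

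**COROLLARY 2.** Let $A$ satisfy the conditions of Theorem 2, and let $(K_n)$ be as in 2°). Let $S=A+S_0$, where $S_0:K\to K$ is continuous and maps bounded sets into compact sets. Then for all $r,\varepsilon>0$ there is a continuous mapping $S_\varepsilon:K\to K$, subordinate to $(K_n)$, such that

$$\|S_\varepsilon(x)-S(x)\|<\varepsilon\qquad\text{for all }x\in K\text{ with }\|x\|\le r.$$

**PROOF.** Put $\Sigma=\{x\in K\mid\|x\|\le r\}$. For $x\in\Sigma\cap K_n$ we have

$$\operatorname{dist}(S(x),K_n)\le r\,d(A,K_n)+\sup_{y\in S_0(\Sigma)}\operatorname{dist}(y,K_n).$$

The right side tends to $0$, since $S_0(\Sigma)$ is relatively compact in $K$. Apply Proposition 1 to a tail of the sequence $(K_n)$, and compose with the radial retraction of $K$ onto $\Sigma$. ∎

We finish with examples showing that, without normality, condition 3°) can fail, and can also hold without being vacuous. The use of analytic functions which are nonnegative on a segment goes back to Bonsall [2].

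**EXAMPLES.** Let $E$ be the Hilbert space of power series $f(w)=\sum a_kw^k$ with real square summable coefficients, and let

$$K=\{f\in E\mid f\ge0\text{ on }[\tfrac12,\tfrac34]\}.$$

This cone is closed. It is pointed by the identity theorem, and generating because the constant $1$ is an interior point. For $0<t\le1$, multiplication by $\frac12+t(w-1)$ is a positive operator $A_t$.

a) The spectrum of $A_t$ is the closed disc with center $\frac12-t$ and radius $t$. Its approximate eigenvalues are the points of the boundary circle. Thus $\rho(A_t)=\frac12$, and $A_t$ is approximately subordinate if and only if $t\le\frac12$. None of the operators $A_t$ is quasitriangular.

b) Let $A$ be the $\ell^2$-direct sum of the $A_t$ over all rational $t\in(0,1]$. It preserves the product cone, which is closed and pointed, and is generating by (1). The spectrum of $A$ is the disc $|z+\frac12|\le1$. It consists of approximate eigenvalues, because the union of the circles in a), for rational $t$, is dense in it. So $\rho(A)=\frac12$, the spectral radius is $\frac32$, and $A$ is approximately subordinate, although its direct summand $A_1$ is not.

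## REFERENCES

1. APOSTOL, C., FOIAŞ, C. & VOICULESCU, D., Some results on non-quasitriangular operators IV, *Rev. Roumaine Math. Pures Appl.* 18 (1973), 487–514.
2. BONSALL, F.F., Linear operators in complete positive cones, *Proc. London Math. Soc.* (3) 8 (1958), 53–75.
3. DEIMLING, K., *Nonlinear Functional Analysis*, Springer-Verlag (1985).
4. DOUGLAS, R.G. & PEARCY, C., A note on quasitriangular operators, *Duke Math. J.* 37 (1970), 177–188.
5. HALMOS, P.R., Quasitriangular operators, *Acta Sci. Math. (Szeged)* 29 (1968), 283–293.
6. HÖRMANDER, L., *Notions of Convexity*, Birkhäuser (1994).
7. ISAC, G., Nonlinear complementarity problem and Galerkin method, *J. Math. Anal. Appl.* 108 (1985), 563–574.
8. ISAC, G., A special variational inequality and the implicit complementarity problem, *J. Fac. Sci. Univ. Tokyo Sect. IA* 37 (1990), 109–127.
9. ISAC, G. & GOELEVEN, D., Existence theorems for the implicit complementarity problem, *Internat. J. Math. Math. Sci.* 16 (1993), 67–74.
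10. KATO, T., *Perturbation Theory for Linear Operators*, 2nd ed., Springer-Verlag (1976).
11. KRYSZEWSKI, W. & PRZERADZKI, B., The topological degree and fixed points of DC-mappings, *Fund. Math.* 126 (1985), 15–26.
12. LINDENSTRAUSS, J. & TZAFRIRI, L., *Classical Banach Spaces I*, Springer-Verlag (1977).
13. MICHAEL, E., Continuous selections I, *Ann. of Math.* 63 (1956), 361–382.
14. MILMAN, V.D. & SCHECHTMAN, G., *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer-Verlag (1986).
15. PISIER, G., *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press (1989).
16. ROTA, G.-C., On models for linear operators, *Comm. Pure Appl. Math.* 13 (1960), 469–472.
17. SCHAEFER, H.H., *Topological Vector Spaces*, Springer-Verlag (1971).
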